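# Subgraphs Without Roots: What the Subgraph Extractor of a Structure-Aware Transformer Can Count

Claude

*Autonomous unpublished manuscript*

## Abstract

The Structure-Aware Transformer (SAT) describes a node either by the state of a graph neural network (GNN) at that node, or by pooling a GNN over the node's $k$-hop subgraph. The second extractor is regarded as the more expressive one, but pooling forgets which node is the root. Here, we determine what this costs for graph-level prediction. In principle it costs nothing: the multiset of unrooted $k$-hop subgraphs of a graph determines the multiset of rooted ones. For every $k\ge2$, however, any unrooted extractor that preserves even the number of edges solves graph isomorphism. No base GNN at a fixed level of the Weisfeiler–Leman (WL) hierarchy suffices, and the unique additive readout that counts edges is #P-hard to evaluate. The first two statements hold for every connected pattern with an edge. Stacking layers repairs the loss up to an exact limit. Three SAT layers capture $k$ rounds of 1-WL, while no number of layers captures $k+1$ rounds, even with a perfect unrooted extractor.

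## 1. Introduction

Message passing GNNs represent a node by its rooted subtree and are no stronger than the 1-WL test (Xu et al., 2019; Morris et al., 2019). A common way past this limit is to represent the node by the subgraph around it.

The SAT of Chen et al. (2022) offers both options as interchangeable *structure extractors*. The $k$-subtree extractor returns the state of a $k$-layer GNN at the node. The $k$-subgraph extractor runs the GNN inside the node's $k$-hop subgraph and sums all the resulting states. Since the subgraph contains the subtree, the second is presented as the more expressive.

However, the pooled representation does not say where the root is. Several nodes of a subgraph may reach all the others within $k$ hops, and their subtrees may differ. Information about a single node can therefore be lost. Whether information about the *graph* is lost is less clear, because a graph-level readout sees the subgraphs of all nodes together. Table 1 gives a small example in which it is.

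**Contribution.** We ask whether unrooted subgraphs, taken together, know what rooted subtrees know. Specifically:

- We show that unrooted subgraphs, known up to isomorphism, determine the rooted subgraphs of the same radius. This gives an exact criterion for the local statistics that an extractor preserves (Theorem 1 and Corollary 1).
- For $k\ge2$, we show that preserving the count of any connected pattern with an edge is as hard as graph isomorphism and is impossible at every level of the WL hierarchy (Theorem 2).
- We show that one layer of $k$-subgraph SAT does not subsume one layer of $k$-subtree SAT, whatever the WL level of its base GNN (Theorem 3).
- We show that the number of 1-WL rounds that deep $k$-subgraph SATs capture on all graphs is exactly $k$ (Theorem 4).

Sections 2 and 3 cover earlier work and notation, and Section 4 states the results. All proofs are in the Appendix.

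| Graph | Nodes | Edges | Its 2-hop subgraphs | Edge density $\rho$ (Section 4.1) |
|---|---|---|---|---|
| dumbbell (two triangles joined by an edge) | 6 | 7 | 2 dumbbells, 4 paws | 3/2 |
| domino ($2\times3$ grid) | 6 | 7 | 2 dominoes, 4 banners | 4/3 |
| banner (square with a pendant node) | 5 | 5 | 3 banners, 1 square, 1 claw | 13/12 |
| paw (triangle with a pendant node) | 4 | 4 | 4 paws | 1 |
| square | 4 | 4 | 4 squares | 1 |
| claw ($K_{1,3}$) | 4 | 3 | 4 claws | 3/4 |

*Table 1. Pooling over subgraphs can lose the number of edges.* Let $G$ consist of 3 dumbbells and 4 banners, and $G'$ of 3 dominoes, 3 paws, a square and a claw. Both have 38 nodes. Their 2-hop subgraphs agree, except that $G$ has 6 dumbbells where $G'$ has 6 dominoes. The dumbbell and the domino are 1-WL-equivalent, so every message passing base GNN produces the same multiset of subgraph representations. Yet $G$ has 41 edges and $G'$ has 40.

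## 2. Related Work

The closest work concerns subgraph GNNs, graph Transformers and graph reconstruction.

**Subgraph GNNs.** The $k$-subgraph extractor comes from the nested GNNs of Zhang & Li (2021). They deduce that some nested GNN matches 1-WL from the fact that a rooted subgraph contains the subtree of the same height. Their conclusion lets the height depend on the graphs. We show that the comparison at equal height fails without their optional root features.

Bevilacqua et al. (2022) study ego-networks with and without a marked root. They note that power is not monotone in the radius, and they add the original graph to the bag to retain the power of the base GNN. Zhao et al. (2022) iterate a hash of the ego-network, and their network also reads the root's own state. Marking the root never reduces power (Zhang et al., 2023), and marked models have well understood upper bounds and counting abilities (Frasca et al., 2022; Huang et al., 2023; Zhang et al., 2024). To our knowledge, neither the redundancy of the root nor the complexity of doing without it has been established before.

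**Expressivity of graph Transformers.** Chen et al. (2022) compare structure-aware attention with its own extractor, and Zhu et al. (2023) give WL-type upper bounds that cover SAT. Luo et al. (2022) observe that structure placed only in softmax weights is invisible when all values coincide, a case that our positive results must handle. These analyses do not decide whether one SAT extractor subsumes the other.

**Graph reconstruction.** Theorem 1 uses the triangularity of subgraph counts, as in Kelly (1957) and Lovász (2012). Gonçalves & Thatte (2023) recover rooted balls from the vertex-deleted subgraphs of connected graphs of large enough radius. Arvind et al. (2024) recover connectedness from vertex-deleted subgraphs known only up to 1-WL-equivalence. Our input is different, namely the balls themselves with their roots erased.

## 3. Background

Graphs are finite, simple and undirected. A node $v$ has degree $d_v$ and attribute $x_v$, and isomorphisms preserve attributes. The *ball* $B_G(v)$ is the subgraph induced by the set $\mathcal N_k(v)$ of nodes within distance $k$ of $v$. The *rooted ball* is the pair $(B_G(v),v)$. A *center* of a graph is a node within distance $k$ of every node, and $\mathcal B_k$ is the set of isomorphism types of graphs that have a center.

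**Structure extractors.** An *unrooted extractor* is any isomorphism-invariant function $\varphi$ on graphs, applied to $B_G(v)$. It is *bounded by $j$-WL* if it takes equal values on $j$-WL-equivalent graphs (Appendix A). The $k$-subgraph extractor is the case
$$\varphi(B)=\sum_{u\in B}\mathrm{GNN}^{(k)}_B(u).$$
The displayed formula in Chen et al. (2022) carries the subscript $G$, but their text and the nested GNN setup it adopts run the GNN inside each ball. We follow the text.

**SAT layers.** In $k$-subgraph SAT, a node is described by $h_v=(x_v,\varphi(B_G(v)))$. In $k$-subtree SAT, it is described by $h_v=\mathrm{GNN}^{(k)}_G(v)$. A layer updates the features by
$$x_v\mapsto\mathrm{FFN}\Big(x_v+\frac1{\sqrt{d_v}}\sum_{u}\frac{e^{\langle Q(h_v),K(h_u)\rangle}}{\sum_{u'}e^{\langle Q(h_v),K(h_{u'})\rangle}}\,f(x_u)\Big),\tag{1}$$
where $Q,K,f$ are affine and FFN is a ReLU network with biases. Widths are unrestricted, normalization layers are omitted, and inputs to SAT have no isolated nodes. A SAT *separates* two graphs of the same order if the means of their final features differ. No absolute encoding is used unless stated.

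## 4. Extractors Without a Root

We first study the multiset of extractor outputs and then the full architecture.

### 4.1. The Root Is Redundant

A *$k$-local statistic* is a function $s(G)=\sum_v g(B_G(v),v)$, where $g$ is a real invariant of rooted graphs. Examples are the number of edges and the number of nodes with a given color after $k$ rounds of 1-WL.

**Theorem 1.** *Let $k\ge1$. For every $k$-local statistic $s$ there is a unique function $\rho_s:\mathcal B_k\to\mathbb R$ such that, for all graphs $G$,*
$$s(G)=\sum_v\rho_s(B_G(v)).\tag{2}$$
*In particular, two graphs with the same multiset of unrooted balls have the same multiset of rooted balls.*

We call $\rho_s$ the *density* of $s$. If $B$ has $z(B)$ centers, then taking $G=B$ in (2) gives
$$z(B)\,\rho_s(B)=s(B)-\sum_{v\text{ not a center of }B}\rho_s(B_B(v)).\tag{3}$$
This recursion yields the last column of Table 1.

We say that $\varphi$ *determines* $s$ if any two graphs with the same multiset of values $\varphi(B_G(v))$ have the same value of $s$. The readout here may be arbitrary.

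**Corollary 1.** *An unrooted extractor $\varphi$ determines a $k$-local statistic $s$ if and only if $\rho_s(B)$ is a function of $\varphi(B)$ on $\mathcal B_k$.*

A nonlinear readout thus recovers no local statistic that a sum over nodes cannot. The failure in Table 1 comes from the inequality $3/2\ne4/3$.

### 4.2. The Cost of Doing Without It

A stronger base GNN would tell the dumbbell from the domino. However, recursion (3) passes to balls inside balls with no bound on the depth, and no fixed strength is enough.

Let $\mathrm{sub}(H,G)$ be the number of subgraphs of $G$ isomorphic to $H$, ignoring attributes. A *pattern count* is a nonzero finite rational combination of functions $\mathrm{sub}(H,\cdot)$, where each $H$ is connected and has an edge. This includes the numbers of subgraphs, induced subgraphs and homomorphisms for any such $H$ (Curticapean et al., 2017).

**Theorem 2.** *Let $k\ge2$ and let $s$ be a pattern count. The following hold for unattributed graphs.*

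*(a) For every $j$, there are connected graphs $G,G'$ with $s(G)\ne s(G')$ and a bijection between their nodes under which corresponding balls are $j$-WL-equivalent.*

*(b) If an unrooted extractor $\varphi$ determines $s$ on connected graphs, then graph isomorphism reduces in polynomial time to testing equalities $\varphi(B)=\varphi(B')$.*

*(c) If $s$ is $k$-local, then evaluating $\rho_s$ is #P-hard under Turing reductions.*

The only connected pattern that a WL-bounded unrooted extractor can count is therefore the single node. The condition $k\ge2$ is necessary. For $k=1$, two centers with equal attributes are swapped by an automorphism, so the ball and $x_v$ determine the rooted ball. Part (b) is also close to tight. By Theorem 1, a canonical form determines every $k$-local statistic, and one can be computed in quasipolynomial time (Babai, 2019).

The proof encodes an arbitrary graph $A$ in a ball, so that passing to a smaller ball deletes the neighbors of one node of $A$. The recursion then has a closed-form solution in terms of
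$$\mu_q(A)=\int_0^1t^{q-1}I_A(t-1)\,dt,\qquad I_A(x)=\sum_{R\text{ independent in }A}x^{|R|}.\tag{4}$$
An extractor that determines $s$ must consequently determine the independence polynomial $I_A$.

### 4.3. One SAT Layer

The factor $1/\sqrt{d_v}$ in (1) reveals the degree of the root, and hence the number of edges. It does not reveal the rest of the subtree. Let $w(G)$ be the number of walks of length $2k$. It equals the sum over $v$ of the squared number of length-$k$ walks from $v$, so it is $k$-local and is determined by $k$ rounds of 1-WL.

**Theorem 3.** *Let $k\ge2$. Parts (a) and (b) of Theorem 2 hold for $s=w$ even when each ball comes with the degree of its root. That is, the bijection in (a) preserves degrees, and in (b) it suffices that the multiset of pairs $(d_v,\varphi(B_G(v)))$ determines $w$.*

*Moreover, for every $j$, some pair of connected attributed graphs is separated by a one-layer $k$-subtree SAT, but by no one-layer $k$-subgraph SAT whose extractor is bounded by $j$-WL.*

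### 4.4. Stacked Layers

Depth helps because one layer can write the degree and the ball size of each node into its feature. Call two distinct nodes *twins* if they have the same set $\mathcal N_k$, a notion from the theory of identifying codes (Karpovsky et al., 1998). With these two numbers available, message passing inside a ball locates the root up to twins.

**Theorem 4.** *Let $k\ge2$.*

*(a) Any two graphs of the same order that are distinguished by $k$ rounds of 1-WL are separated by a three-layer $k$-subgraph SAT with GIN as base GNN. Two layers suffice if the attributes are not all equal.*

*(b) Any two graphs of the same order that have no twins and are distinguished by $kL$ rounds are separated by such a SAT with $L+2$ layers.*

*(c) There are two connected attributed graphs on $6k+6$ nodes that are distinguished by $k+1$ rounds of 1-WL, and by a two-layer $k$-subtree SAT, but by no $k$-subgraph SAT. This holds for any depth, any unrooted extractors, and any equivariant absolute encoding computed from the edges, including the random walk encoding.*

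Parts (a) and (c) place the limit at exactly $k$ rounds, and part (b) shows that twins are the only obstruction to going further. For non-constant attributes, Theorem 3 shows that two layers are also necessary.

## 5. Discussion

Erasing the roots of all balls loses no graph-level information, but using what remains requires an extractor that solves graph isomorphism. The $k$-subgraph extractor therefore does not subsume the $k$-subtree extractor. The remedy is cheap. Concatenating the root's own GNN state to the pooled vector, as Zhao et al. (2022) do, restores the subtree.

**Limitations.** Our results concern exact, worst-case expressivity and say nothing about benchmark accuracy. The graphs in Theorems 2 and 3 are assembled from exponentially many pieces, and their degrees grow with $j$. Growth of the degrees is unavoidable, since balls of bounded size are identified by some fixed WL level. The parameters in Theorem 4(a,b) depend on the pair of graphs.

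**Future work.** We do not know the smallest WL level that lets an unrooted extractor count edges on all graphs with $n$ nodes. It is also open whether two SAT layers suffice in Theorem 4(a) when all attributes are equal.

# Appendix

Section A lists the known results that we use. Section B contains the proofs.

## A. Background on the WL Test and Counting

We number the hierarchy so that 1-WL is color refinement.

**(F1)** The color of a node after $t$ rounds of 1-WL carries the same information as its depth-$t$ unfolding tree. On any finite set of graphs, a $t$-layer GIN can output any prescribed vector-valued function of this color (Xu et al., 2019).

**(F2)** Two graphs are $j$-WL-equivalent if and only if Duplicator wins the bijective game with $j+1$ pairs of pebbles (Cai et al., 1992; Hella, 1996). In each round, Spoiler lifts a pair, Duplicator chooses a bijection between the node sets, and Spoiler places the pair on a node and its image. Duplicator wins if the pebbles always define a partial isomorphism.

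**(F3)** For every $j$ there are non-isomorphic $j$-WL-equivalent graphs (Cai et al., 1992).

**(F4)** Counting the independent sets of a graph is #P-complete (Provan & Ball, 1983).

## B. Theoretical Analysis

We *realize* a formal rational combination $\sum_Cm_C\,C$ of graphs as follows. Multiply it by a common denominator $M>0$, and let $G$ and $G'$ be the disjoint unions of its positive and negative parts. Every statistic $s$ that is additive over components then satisfies
$$s(G)-s(G')=M\sum_Cm_C\,s(C).$$
All $k$-local statistics and all pattern counts are additive.

### B.1. Redundancy of the Root

*Proof of Theorem 1.* Restrict attention to graphs with at most $N$ nodes and attributes in a fixed finite set. Let $\mathcal B$ be the corresponding finite part of $\mathcal B_k$, and let $\mathcal L$ be the vector space of $k$-local statistics on these graphs.

Every rooted ball has the form $(C,a)$ with $C\in\mathcal B$ and $a$ a center of $C$. Let $\iota_{C,a}(B,b)$ count the node sets $U\ni b$ with $(B[U],b)\cong(C,a)$. When rooted types are ordered by size, these numbers form a unitriangular matrix. Hence the $\iota_{C,a}$ span all functions on rooted types.

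If $(G[U],v)\cong(C,a)$, then $U\subseteq\mathcal N_k(v)$, because $a$ is a center. Therefore
$$\sum_v\iota_{C,a}(B_G(v),v)=|\mathrm{Aut}(C)\cdot a|\;\mathrm{ind}(C,G),$$
where $\mathrm{ind}(C,G)$ counts induced copies of $C$. The root affects only the constant factor, so $\dim\mathcal L\le|\mathcal B|$.

Now let $n_C(G)$ count the nodes with $B_G(v)\cong C$. Then $n_C\in\mathcal L$. In a graph $B\in\mathcal B$, the ball of a center is $B$ and every other ball is smaller. So the matrix $(n_C(B))_{B,C\in\mathcal B}$ is triangular with diagonal entries $z(B)\ge1$. The $|\mathcal B|$ functions $n_C$ are thus independent and form a basis of $\mathcal L$.

Expanding $s$ in this basis gives (2). The coefficients satisfy (3), so they are unique and do not depend on $N$ or on the attribute set. For the last claim, take $g$ to be the indicator of a rooted type. ∎

*Proof of Corollary 1.* Sufficiency follows from (2). Conversely, suppose that $\varphi(B)=\varphi(B')$ but $\rho_s(B)\ne\rho_s(B')$. The triangular matrix above is invertible over $\mathbb Q$. So there is a rational combination of graphs on which $n_B=1$, $n_{B'}=-1$ and every other $n_C$ vanishes. Its realization $G,G'$ has equal multisets of $\varphi$-values, while $s(G)-s(G')=M(\rho_s(B)-\rho_s(B'))\ne0$. ∎

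### B.2. An Identity for the Independence Polynomial

From now on $k\ge2$, and $A$ is a graph on a set $P$ of $p\ge1$ nodes. For $u\in S\subseteq P$, let $S_u$ be $S$ without the neighbors of $u$ in $A$. Note that $u\in S_u$. For an integer $q\ge1$, define a linear map on the rational vector space with basis $(e_S)_{S\subseteq P}$ by
$$Te_S=q\,e_S+\sum_{u\in S}e_{S_u}.$$

**Lemma 1.** *(i) There are rationals $m_S$ with $\sum_Sm_STe_S=e_P$. They satisfy*
$$\sum_Sm_S(q+|S|)=1,\qquad\sum_Sm_S=\mu_q(A).$$
*(ii) For every $q_0\ge1$, the values $\mu_{q_0}(A),\dots,\mu_{q_0+p}(A)$ determine $I_A$, in time polynomial in $p$ and $q_0$.*

*Proof.* (i) The map $T$ is triangular with respect to inclusion and has a positive diagonal, so it is invertible. Summing coordinates gives the first identity.

Write $I_S=I_{A[S]}$. Since $u$ is isolated in $A[S_u]$, we have $I_{S_u}(x)=(1+x)I_{S_u\setminus\{u\}}(x)$. Counting independent sets with one distinguished element gives $\sum_{u\in S}I_{S_u\setminus\{u\}}=I_S'$. The linear functional $e_S\mapsto\mu_q(A[S])$ therefore maps $Te_S$ to
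$$\int_0^1\big(qt^{q-1}I_S(t-1)+t^qI_S'(t-1)\big)\,dt=\big[t^qI_S(t-1)\big]_0^1=1.$$
Applying this functional to $\sum_Sm_STe_S=e_P$ gives the second identity.

(ii) The coefficients of $I_A(t-1)$ solve a linear system with matrix $\big(1/(q_0+i+i')\big)_{0\le i,i'\le p}$. This is the Gram matrix of $1,t,\dots,t^p$ for the weight $t^{q_0-1}$ on $[0,1]$, so it is invertible. ∎

### B.3. Encoding a Graph in a Ball

Let $r=\lfloor k/2\rfloor$, and choose integers $\omega(u)\ge\max(1,2p-2)$ for $u\in P$. We build a graph $Y$ that contains the nodes of $P$, called *probes*, and the following parts.

- **Ports.** Each probe $u$ has a set $K_u$ of $\omega(u)$ ports.
  - For odd $k$, these sets are disjoint. A port of $K_u$ is adjacent to a port of $K_v$ exactly when $u$ and $v$ are distinct and non-adjacent in $A$.
  - For even $k$, all ports form one clique. Each ordered pair $(u,v)$ of distinct non-adjacent nodes of $A$ contributes one port that lies in $K_u$ and $K_v$ only. Every remaining port lies in a single set.
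- **Legs.** Each probe $u$ is the first node of its own path on $r$ nodes. The last node of this path is joined to all of $K_u$.
- **Hubs.** There are one or more hubs, each joined to all ports.

There are no other edges. Let $Y_S$ be $Y$ without the probes outside $S$.

**Lemma 2.** *The following hold in $Y_S$, even if arbitrary edges are added between hubs.*

*(i) Every non-probe is a center.*

*(ii) Distinct probes are at distance $k+1$ if they are adjacent in $A$, and at distance $k$ otherwise.*

*(iii) A probe $u$ is at distance $r+1$ from each hub, with exactly $\omega(u)$ shortest paths.*

*Proof.* Let $\eta=k-2r\in\{0,1\}$. Any two ports are within distance $\eta+1$, directly or through a hub. Every node other than a hub is within distance $r$ of a port, and within $r-1$ if it is not a probe. So two such nodes, not both probes, are within distance $(r-1)+(\eta+1)+r=k$. A hub is within distance $r+1\le k$ of every node. This proves (i).

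A path from a probe $u$ to another probe or to a hub spends its first $r$ steps reaching $K_u$. This gives (iii). The distance between $K_u$ and $K_v$ is $\eta+1$ if $u,v$ are adjacent in $A$, and $\eta$ otherwise. This gives (ii). ∎

In particular, the ball of the probe $u$ in $Y_S$ is $Y_{S_u}$. We use this in two settings.

- **Setting I (Theorem 2).** Here $s$ is a pattern count whose patterns have at most $\ell$ nodes. The *card* of a node is the isomorphism type of its ball.
- **Setting II (Theorem 3).** Here $s=w$ and $\ell=1$. The card of a node also records its degree.

Let $\mathcal D(G)$ be the formal sum of the cards of $G$.

**Lemma 3.** *In each setting there are a finite set $\Theta$, signs $\varepsilon_\theta=\pm1$ and a polynomial $q_0(p)$ with the following property. For every $A$ and every $q\ge q_0(p)$, there are connected graphs $Z_{A,q}(S,\theta)$, for $S\subseteq P$ and $\theta\in\Theta$, each of radius at least $k$ and with more than $\ell$ nodes, such that*
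$$\sum_\theta\varepsilon_\theta\,\mathcal D(Z(S,\theta))=c\sum_\theta\varepsilon_\theta\Big(q\,[Z(S,\theta)]+\sum_{u\in S}[Z(S_u,\theta)]\Big),\tag{5}$$
$$\sum_\theta\varepsilon_\theta\,s(Z(S,\theta))=a+b\,(q+|S|).\tag{6}$$
*Here $[Z]$ is the card with ball $Z$ and, in Setting II, a degree $\delta$. The numbers $a\ne0$, $b$, $c$ and $\delta$ do not depend on $S$ or $\theta$, and depend on $A$ only through $p$.*

*Proof in Setting I.* Write $s=\sum_H\alpha_H\,\mathrm{sub}(H,\cdot)$. Among the patterns with $\alpha_H\ne0$, let $H^*$ have the most edges. Take $\omega\equiv2p$ and $q_0=2p^2+pr+\ell$. Choose the number of hubs so that $Y$ has exactly $q$ non-probes. There are then at least $\ell$ hubs.

Form the strong product of $Y_S$ with the cycle on $\mathbb Z_{2k}$. Two distinct pairs are adjacent in it when each coordinate is equal or adjacent, and their distance is the larger of the two coordinate distances. Identify the nodes of $H^*$ with distinct nodes $(h,0)$, where $h$ is a hub. These nodes are pairwise non-adjacent. For $\theta\subseteq E(H^*)$, let $Z(S,\theta)$ be the product with the edges of $\theta$ added, and set $\varepsilon_\theta=(-1)^{|E(H^*)\setminus\theta|}$.

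The graph $Z(S,\theta)$ contains the product built from $Y_S$, and is contained in the product built from $Y_S$ with all hubs joined. By Lemma 2, the $k$-hop neighborhood of $(y,i)$ is $\mathcal N_k(y)\times\mathbb Z_{2k}$ in both, and hence in $Z(S,\theta)$. This gives (5) with $c=2k$. The cycle coordinate forces the radius to be at least $k$.

By inclusion–exclusion, $\sum_\theta\varepsilon_\theta\,\mathrm{sub}(H,Z(S,\theta))$ counts the copies of $H$ that contain all the added edges. No pattern has an isolated node or more edges than $H^*$. So this number is $1$ for $H=H^*$ and $0$ for the other patterns. This gives (6) with $a=\alpha_{H^*}$ and $b=0$.

*Proof in Setting II.* Take $q_0=2$. Add $q$ isolated nodes to $A$ and call one of them $o$. These extra probes are never deleted. Put $D=2(p+q)$. For the enlarged graph, build $Y^+$ and $Y^-$ with two hubs each and port numbers
$$\omega^\pm(o)=D\pm1,\qquad\omega^\pm(u)=D\quad(u\ne o).$$
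Glue these two *sides* along their probes. On each side, attach to one hub a pendant path of length $k-r-1$, and call its end $t^\pm$. For $k=2$, this end is the hub itself.

For $\theta\subseteq\{t^+,t^-\}$, obtain $Z(S,\theta)$ by deleting the probes in $P\setminus S$ and the nodes in $\{t^+,t^-\}\setminus\theta$. Set $\varepsilon_\theta=(-1)^{|\theta|}$.

By Lemma 2(ii), every path between distinct probes has length at least $k$. So a path of length at most $k$ from a probe stays on one side. By Lemma 2, the ball of an extra probe is then $Z(S,\theta)$, and the ball of $u\in S$ is $Z(S_u,\theta)$. Each probe $u$ is at distance exactly $k$ from $t^\pm$, when present, with $\omega^\pm(u)$ shortest paths. All probes have the same degree $\delta$, which is $2D$ if $r=1$ and $2$ otherwise.

A non-probe on the plus side can reach $t^-$ only through a probe, so its distance from $t^-$ exceeds $k$. Its card is therefore unaffected by the presence of $t^-$ and cancels in the signed sum. The same holds on the minus side. Only probes remain, which gives (5) with $c=1$.

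For the radius, every probe is at distance at least $k$ from another probe. A non-probe on the plus side is at distance at least $k$ from the neighbors of $t^-$, which are never deleted. The minus side is symmetric.

Finally, the signed sum in (6) counts the walks of length $2k$ that visit both $t^+$ and $t^-$. These nodes are at distance $2k$. So such a walk is a shortest path between them, in one of two directions, with a probe as its midpoint. The number of these walks is
$$2\sum_{\text{probes }u}\omega^+(u)\,\omega^-(u)=2D^2(q+|S|)-2.$$
This gives (6) with $a=-2$ and $b=2D^2$. ∎

In both settings, $Z_{A,q}(P,\theta)$ is computable in time polynomial in $p$ and $q$, and isomorphic graphs $A$ give isomorphic results.

### B.4. Making the Graphs Connected

**Lemma 4.** *Let $G,G'$ be unattributed graphs, not both empty, whose components have radius at least $k$ and more than $\ell$ nodes. There are connected graphs $\widehat G,\widehat G'$ such that*
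$$\sigma(\widehat G)-\sigma(\widehat G')=\sigma(G)-\sigma(G')$$
*whenever $\sigma$ is $k$-local, or is a pattern count whose patterns have at most $\ell$ nodes. They can be chosen unattributed, or each with exactly one node marked by a different attribute.*

*Proof.* For a component $C$ and $\tau\subseteq V(C)$, let $C_\tau$ be $C$ with a pendant path of length $2k+\ell$, called a *handle*, at each node of $\tau$. We claim that
$$\sum_\tau(-1)^{|\tau|}\sigma(C_\tau)=0.\tag{7}$$

Suppose that $\sigma$ is $k$-local. For each $v\in C$, choose $v'\in C$ at distance at least $k$ from $v$. Adding or removing the handle at $v'$ does not change the rooted ball of $v$, or of any node on the handle at $v$. The contributions of these nodes thus cancel in pairs. For a pattern count, each copy of a pattern avoids the new nodes of some handle, because $|C|>\ell$. Adding or removing that handle cancels its contribution.

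Use (7) to replace each component $C$ of the formal difference $G-G'$ by $\sum_{\tau\ne\emptyset}(-1)^{|\tau|+1}C_\tau$. Collect the positive and the negative terms, without cancelling any, into graphs $G_1$ and $G_1'$. All the differences of statistics are unchanged, and every component now has a handle. Since $\sum_\tau(-1)^{|\tau|}|\tau|=0$ when $|C|\ge2$, the two graphs have the same positive number of handles.

In each graph, merge the free ends of all handles into one node, and mark that node if desired. The result is connected. The merge affects only the rooted balls and pattern copies that contain a free end, and these lie inside the handles. So it changes $\sigma$ by an amount that depends only on the number of handles. ∎

### B.5. What a SAT Layer Passes On

**Lemma 5.** *Let $G,G'$ have the same multiset of features, and suppose that $h_v$ contains $x_v$ among its coordinates. One layer (1) can output a one-hot code of $(x_v,d_v)$, with the same code in both graphs. If the features are not all equal, it can output a one-hot code of $(x_v,d_v,h_v)$.*

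*Proof.* Take the width large enough to leave two feature coordinates unused. Let $\xi$ be a coordinate of the features, non-constant if possible. Let $\lambda$ be a linear functional that is injective on the finitely many vectors $h_v$ of both graphs. Use the query $\lambda(h_v)$ and the key $\xi(x_u)$, and write the value $(\xi(x_u),1)$ into the unused coordinates. The input to the FFN then consists of $x_v$ and
$$\frac1{\sqrt{d_v}}\big(\psi(\lambda(h_v)),\,1\big),\qquad\psi(t)=\frac{\sum_u\xi(x_u)e^{t\xi(x_u)}}{\sum_ue^{t\xi(x_u)}}.$$
The function $\psi$ is the same for both graphs. Its derivative is a variance, so $\psi$ is injective when $\xi$ is non-constant. The input therefore encodes the required tuple. A sufficiently wide FFN maps finitely many distinct inputs to any prescribed outputs. ∎

### B.6. Proofs of Theorems 2 and 3

We treat both settings together. The *$\varphi$-card* of a node is its card with the ball $B$ replaced by $\varphi(B)$.

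**Step 1: from independence polynomials to counterexamples.** With $m_S$ from Lemma 1, define the formal combination
$$\Xi_{A,q}=\sum_Sm_S\sum_\theta\varepsilon_\theta\,Z_{A,q}(S,\theta).$$
By (5), (6) and Lemma 1(i),
$$\mathcal D(\Xi_{A,q})=c\sum_\theta\varepsilon_\theta[Z_{A,q}(P,\theta)],\qquad s(\Xi_{A,q})=a\,\mu_q(A)+b.\tag{8}$$
Let $A,A'$ have node sets $P,P'$ of size $p$, and suppose that
$$\varphi(Z_{A,q}(P,\theta))=\varphi(Z_{A',q}(P',\theta))\quad\text{for all }\theta\text{ and all }q_0\le q\le q_0+p.\tag{9}$$
If $I_A\ne I_{A'}$, then Lemma 1(ii) gives such a $q$ with $\mu_q(A)\ne\mu_q(A')$. By (8), the realization of $\Xi_{A,q}-\Xi_{A',q}$ has equal multisets of $\varphi$-cards and different values of $s$. The number of nodes with a given $\varphi$-card is $k$-local, so Lemma 4 makes the two graphs connected while keeping both properties.

**Step 2: graph isomorphism.** We use the complement of the modular product (Kozen, 1978). Let $X,X'$ be graphs on $n$ nodes, and define $\Gamma(X')$ on $V(X)\times V(X')$. Distinct nodes $(u,u')$ and $(v,v')$ are non-adjacent exactly when $u\ne v$, $u'\ne v'$, and
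$$uv\in E(X)\iff u'v'\in E(X').$$
The independent sets of size $n$ are the isomorphisms from $X$ to $X'$. Put $A=\Gamma(X)$ and $A'=\Gamma(X')$.

If $X\cong X'$, then $A\cong A'$ and (9) holds. If $X\not\cong X'$, then $I_A\ne I_{A'}$. In that case Step 1 shows that (9) must fail whenever $\varphi$-cards determine $s$ on connected graphs. So (9) decides isomorphism with polynomially many tests. This proves (b) in both settings.

**Step 3: the WL hierarchy.** Consider a construction whose output nodes are named by a tag and a tuple of at most two input nodes. Suppose that which names are nodes, and which are adjacent, is decided by:

- the tags;
- the equalities, adjacencies and degrees of the tuple entries;
- the numbers of nodes and edges of the input.

We claim that if Duplicator wins with $2m+1$ pebble pairs on two inputs, then she wins with $m$ pairs on the outputs.

She simulates each output pair by two input pairs and keeps one pair spare. When Spoiler lifts a pair, her strategy supplies a bijection $\pi$ for the first input pair. After that pair is placed on $u$, it supplies a bijection $\pi_u$ for the second. She keeps tags fixed and maps tuples by
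$$u\mapsto\pi(u),\qquad(u,v)\mapsto(\pi(u),\pi_u(v)).$$
This is a bijection on names, and every resulting input position is winning. A winning position with a spare pair preserves equalities, adjacencies and degrees. The two inputs also have equal numbers of nodes and edges. So the map restricts to a bijection of output nodes and maintains a partial isomorphism, which proves the claim.

The construction $\Gamma$ has this form, with tags in $V(X)$. So does $A\mapsto Z_{A,q}(P,\theta)$. Probes, leg nodes and unshared ports are named by one probe, and shared ports by two. Hubs, pendant paths, extra probes, indices and cycle coordinates go into the tags. The number of unshared ports of a probe is decided by its degree in $A$, and the number of hubs by the numbers of nodes and edges of $A$.

Put $m=j+1$. By (F2) and (F3), there are non-isomorphic $X,X'$ on which Duplicator wins with $4m+3$ pairs. Applying the claim twice shows that (9) holds when $\varphi(B)$ is the $j$-WL class of $B$. Since $I_A\ne I_{A'}$, Step 1 proves (a) in both settings.

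**Step 4: hardness of the density.** In Setting I, suppose that $s$ is $k$-local. Then (2) and (8) give
$$2k\sum_\theta\varepsilon_\theta\,\rho_s(Z_{A,q}(P,\theta))=\alpha_{H^*}\,\mu_q(A).$$
By Lemma 1(ii), polynomially many evaluations of $\rho_s$ yield $I_A(1)$, the number of independent sets of $A$. With (F4), this proves Theorem 2(c).

**Step 5: one SAT layer.** Take the graphs of Step 3 in Setting II, using the marked version of Lemma 4. They have the same multiset of triples consisting of $x_v$, $d_v$ and the $j$-WL class of $B_G(v)$, since the count of each triple is $k$-local. The output of (1) at $v$ depends only on $(x_v,d_v,h_v)$ and on the multiset of pairs $(x_u,h_u)$. So no one-layer $k$-subgraph SAT with an extractor bounded by $j$-WL separates the graphs.

Their values of $w$ differ, so their multisets of $k$-round colors differ. Their attributes are not all equal. By (F1) and Lemma 5, a one-layer $k$-subtree SAT separates them. ∎

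### B.7. Proof of Theorem 4

**(a)** If the two multisets of features differ at any stage, we are done. The remaining layers can set $f=0$ and output one-hot codes, whose means differ. We therefore assume that the multisets agree before each layer.

Suppose that the attributes are not all equal. Lemma 5, with $\varphi(B)$ the number of nodes of $B$, gives one layer whose output encodes
$$y_v=(x_v,\,d_v,\,|\mathcal N_k(v)|).$$
If all attributes are equal, we first spend one layer encoding degrees. These are not all equal, since 1-WL does not distinguish regular graphs of the same order and degree. So at most two layers produce $y_v$.

In the last layer, let $\varphi(B)$ be the histogram of $k$-round colors computed inside $B$ from the features $y$. This is possible by (F1). Fix $B=B_G(v)$. Call $u\in B$ *interior* if every node within distance $k-1$ of $u$ in $B$ has the same degree in $B$ as in $G$. We use three observations.

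1. The color of $u$ in $B$ tells whether $u$ is interior. Each node at depth at most $k-1$ of the unfolding tree shows both its degree in $B$ and, through its feature, its degree in $G$.
2. The node $u$ is interior if and only if $\mathcal N_k(u)\subseteq\mathcal N_k(v)$. If $u$ is interior, then by induction on the length, every walk of length at most $k$ from $u$ stays in $B$. Conversely, every neighbor of a node within distance $k-1$ of $u$ lies in $\mathcal N_k(u)$.
3. An interior node has the same $k$-round color in $B$ as in $G$, because these walks are the same.

Let $R(v)$ consist of $v$ and its twins. By observation 2, $R(v)$ is the set of interior nodes $u$ with $|\mathcal N_k(u)|=|\mathcal N_k(v)|$. Let $\chi(u)$ be a one-hot code of the $k$-round color of $u$ in $G$. By observations 1 and 3, $h_v=(y_v,\varphi(B))$ determines
$$\bar\chi(v)=\frac1{|R(v)|}\sum_{u\in R(v)}\chi(u).$$
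The sets $R(v)$ partition the nodes, so $\sum_v\bar\chi(v)=\sum_u\chi(u)$. The right side differs between the two graphs. Hence their multisets of vectors $h_v$ differ, and Lemma 5 separates them.

**(b)** Without twins, $R(v)=\{v\}$. The last layer of (a) then gives each node a feature that determines its own $k$-round color with respect to the previous features. That feature still determines $y_v$. Repeating this step $L$ times determines the $kL$-round colors.

**(c)** Take levels $i=0,\dots,2k+1$, each with three nodes $a_i,b_i,c_i$. Add the edges $a_ia_{i+1}$ and $b_ib_{i+1}$, and join $c_i$ to every other node of levels $i-1$, $i$ and $i+1$. In $G$, mark $a_0$ and $a_{2k+1}$. In $G'$, mark $a_0$ and $b_{2k+1}$.

*The graphs are distinguished by $k+1$ rounds.* Count the walks of length $2k+1$ with both ends marked. Splitting each walk after $k$ steps shows that the multiset of $(k+1)$-round colors determines this number. Closed walks contribute equally in the two graphs, by the symmetry that swaps all $a_i$ with the $b_i$.

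Every other such walk moves one level per step in a fixed direction. In the order $(a,b,c)$, the transfer matrix is
$$W=\begin{pmatrix}1&0&1\\0&1&1\\1&1&1\end{pmatrix}.$$
It fixes $(1,-1,0)^\top$, so $(W^{2k+1})_{aa}-(W^{2k+1})_{ab}=1$. The two counts therefore differ. By (F1) and Lemma 5, two layers of $k$-subtree SAT capture $2k\ge k+1$ rounds, so they also separate the graphs.

*No $k$-subgraph SAT separates them.* Nodes whose levels differ by $\Delta\ge2$ are at distance exactly $\Delta$, and all other pairs are at distance at most $2$. Since $k\ge2$, the ball of a node in level $i$ consists of all levels within $k$ of $i$.

Define the *type* of a node to be its level, its mark, and whether it is one of the $c_i$. Each type occurs equally often in $G$ and $G'$, and it determines the degree. For $i\le k$, the identity is a type-preserving isomorphism between the level-$i$ balls of $G$ and $G'$, because these balls omit level $2k+1$. For $i\ge k+1$, the swap of the $a$-nodes with the $b$-nodes is such an isomorphism, because these balls omit level $0$.

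The initial features are the same function of the type in both graphs. This remains true with an equivariant encoding computed from the edges, since the swap is an automorphism of the common unmarked graph. If the features are such a function before a layer, then so is $h_v$, for every unrooted extractor. By (1), so are the features after the layer. By induction, the two graphs have the same multiset of features at every depth. ∎
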